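\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{{\cal M}}
\def\T{{\cal T}}
\def\Err{{\cal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Exact Learning Curves for LSTD($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study LSTD($\lambda$) on one trajectory of a $\beta$-mixing Markov chain, when the number $d$ of features is proportional to the number $n$ of samples. Assuming that quadratic forms of the features concentrate, we determine the error up to a vanishing term, uniformly in $\lambda\in[0,1]$. The features may be non-Gaussian and correlated in time, and the value function need not lie in their span. The estimate is not centered on the usual fixed point, but on that of a modified eligibility trace, which solves an explicit equation. When most features are uncorrelated in time, the modification replaces $\lambda$ by $\lambda+(1-\lambda)d/n$ and the learning curve has a closed form. We use it to examine the observation of Tagorti and Scherrer (2014) that the best $\lambda$ increases with $n$. Under a non-degeneracy condition this is true once $n/d$ is large enough, and in general it is false.
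\end{abstract}

\section{Introduction}

The LSTD($\lambda$) algorithm of \citet{boyan} fits a linear approximation of the value function of a policy from a trajectory. For fixed features it converges to a projected fixed point \citep{nedic}, whose approximation guarantee improves with $\lambda$ \citep{tvr}. \citet{ts} bounded the distance to this limit under a $\beta$-mixing assumption. Their bound deteriorates with $\lambda$, and they observed in simulations that the best $\lambda$ increases to $1$ with the number of samples.

Sharper bounds have been obtained since for multi-step temporal-difference methods, notably by \citet{mou} and \citet{duan}. They hold up to constant or logarithmic factors, so they cannot in general tell which of two values of $\lambda$ is better. This requires the learning curve itself. \citet{singh} computed such curves for lookup tables. With function approximation, the closest results we know are for $\lambda=0$. \citet{brellmann} give a deterministic equivalent for regularized LSTD with random features, in terms of the observed transitions, and \citet{bordelon} study TD learning under a conjectured Gaussian equivalence. Our goal is to compute the curve for every $\lambda$, from the law of the chain, when $n$ is of the same order as $d$.

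Section~\ref{s:back} recalls the algorithm. Section~\ref{s:main} states the learning curve (Theorem~\ref{thm:main}), then derives the effective value of $\lambda$ (Corollary~\ref{cor:eff}) and the behavior of the best $\lambda$ (Corollary~\ref{cor:best}). The theorem is proved in Section~\ref{s:proof}, and Section~\ref{s:concl} discusses what remains open.

\section{LSTD($\lambda$) and Related background}\label{s:back}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain with marginal law $\mu$ on a standard Borel space. Fix a discount factor $\gamma\in(0,1)$. Given a reward function $r$, the return and the value function are
\[
y_t=\sum_{k\ge0}\gamma^kr(X_{t+k}),\qquad v(X_t)=\E[y_t\mid X_t].
\]
Let $\phi$ be a feature map with values in $\R^d$, and write $\phi_t=\phi(X_t)$. For a regularization parameter $\eta\in[0,1]$, LSTD($\lambda$) returns $\hat v_\lambda=\phi^T\hat\theta$, where
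\begin{equation}\label{eq:lstd}
\Big(n\eta I+\sum_{i=1}^nz_i(\phi_i-\gamma\phi_{i+1}1_{i<n})^T\Big)\hat\theta=\sum_{i=1}^nz_ir(X_i),
\qquad z_i=\sum_{k=1}^i(\lambda\gamma)^{i-k}\phi_k.
\end{equation}
The unregularized algorithm is $\eta=0$. As in the pathwise LSTD of \citet{lazaric}, the last state is treated as terminal.

We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ the nuclear norm, and $\re A$ the Hermitian part. A \emph{filter} is a real summable sequence $(\rho_k)_{k\in\mathbb Z}$. It acts by $(\rho*x)_t=\sum_k\rho_kx_{t+k}$, and we identify it with its symbol $\rho(\omega)=\sum_k\rho_ke^{ik\omega}$. The filter
\begin{equation}\label{eq:j}
j_\lambda(\omega)=1+(1-\lambda)\sum_{k\ge1}\gamma^ke^{ik\omega}=\frac{1-\lambda\gamma e^{i\omega}}{1-\gamma e^{i\omega}}
\qquad\text{satisfies}\qquad \re j_\lambda\ge\frac12,\quad|j_\lambda|\le\frac1{1-\gamma}.
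\end{equation}
Its inverse turns Monte Carlo errors into $\lambda$-return errors:
\[
\big(j_\lambda^{-1}*(y-f(X))\big)_0=\sum_{k\ge0}(\lambda\gamma)^k\big(r(X_k)+\gamma f(X_{k+1})-f(X_k)\big).
\]
The classical limit $v_\lambda$ of LSTD($\lambda$) is the function $f=\phi^T\theta$ for which this variable is orthogonal to $\phi_0$. In particular, $v_1$ is the orthogonal projection of $v$. We set
\[
D(\lambda)=\|v-v_\lambda\|_\mu^2,\qquad V(\lambda)=\E\big[\big(j_\lambda^{-1}*(y-v_\lambda(X))\big)_0^2\big].
\]

Finally, let $\Sigma=\E[\phi_0\phi_0^T]$, $\bar\phi=\E\phi_0$ and $\Gamma_k=\E[\phi_0\phi_k^T]-\bar\phi\bar\phi^T$. The spectral density and the spectral measure of the features are
\[
K(\omega)=\sum_k\Gamma_ke^{-ik\omega}\succeq0,\qquad\Lambda(d\omega)=K(\omega)\frac{d\omega}{2\pi}+\bar\phi\bar\phi^T\delta_0(d\omega),
\]
so that $\E[\phi_0\phi_k^T]=\int e^{ik\omega}d\Lambda$. All integrals are over $[-\pi,\pi]$.

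\section{Main results}\label{s:main}

The chain, the reward and the features may all depend on $n$. The numbers $\gamma$, $\eta$ and the constants in the following assumptions do not.

\begin{assm}\label{a:scale}
We have $d\le Cn$ and $\nu I\preceq\Sigma\preceq I$ for some $\nu>0$. For all $p$, $\|r(X_0)\|_{L^p}\le C_p$.
\end{assm}

\begin{assm}\label{a:mix}
The $\beta$-mixing coefficients of the chain satisfy $\beta_k\le n^Ce^{-k^\kappa/C}$ for some $\kappa>0$. Moreover $\sum_k|\tr\Gamma_k|\le Cn$.
\end{assm}

\begin{assm}\label{a:quad}
There is $c\in(0,1/4]$ such that for all $p$, all $k$ and all matrices with $\|B\|\le1$,
\[
\big\|\phi_0^TB\phi_k-\E[\phi_0^TB\phi_k]\big\|_{L^p}\le C_p\,n^{1-2c}.
\]
\end{assm}

The factor $n^C$ in Assumption~\ref{a:mix} lets the mixing time grow with the dimension. Assumption~\ref{a:quad} is a quantitative form of the condition of \citet{bai} for the Marchenko--Pastur law. For the unregularized algorithm only, we also need the empirical Gram matrix to be well conditioned.

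\begin{assm}\label{a:gram}
With probability tending to $1$, $\frac1n\sum_{t=1}^n\phi_t\phi_t^T\succeq\nu I$.
\end{assm}

By standard bounds on mixing coefficients and quadratic forms, Assumptions~\ref{a:mix} and~\ref{a:quad} hold with $c=1/4$ in the following models, whatever the reward.
\begin{enumerate}[(a)]
\item \emph{Factored chains.} The state has $O(n)$ independent components, each with $\beta_k\le Ce^{-k/C}$. The features are $\phi=Wf$, where $\|W\|\le C$ and $f_i$ is a centered function of the $i$th component with $|f_i|\le C$.
\item \emph{Linear systems.} We have $X_{t+1}=MX_t+{\cal N}(0,I)$ in dimension at most $n^C$, with $\|M\|\le1-1/C$. The features are $\phi(x)=Wx$ with $\|W\|\le C$.
\item \emph{Added random features.} A fixed chain with $\beta_k\le Ce^{-k^\kappa/C}$ carries finitely many bounded orthonormal features. The remaining features are independent standard Gaussians, redrawn at each step as part of the state. This models random features on a space so large that no state is visited twice.
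\end{enumerate}
In (c), Assumption~\ref{a:gram} holds if $\limsup d/n<1$: project out the fixed features and use the bounds on extreme singular values of Gaussian matrices \citep{ds}.

The learning curve is built in three steps. First, we solve
\begin{equation}\label{eq:fp}
\rho=\frac1{j_\lambda+m},\qquad A=\eta I+\int\rho\,d\Lambda,\qquad m(\omega)=\frac1n\tr\big(A^{-1}K(\omega)\big).
\end{equation}
The unknown $m$ lies in the set $\M$ of continuous $2\pi$-periodic functions with $\re m\ge0$ and $m(-\omega)=\overline{m(\omega)}$. By Wiener's lemma, $\rho$ is then a filter. Second, we take the fixed point associated with this filter:
\begin{equation}\label{eq:center}
\bar\theta=A^{-1}\E[\phi_0(\rho*y)_0],\qquad\bar v=\phi^T\bar\theta.
\end{equation}
Third, let $S$ be the spectral measure of $e_t=y_t-\bar v(X_t)$, defined by $\E[e_0e_k]=\int e^{ik\omega}dS$. We solve the linear equation
\begin{equation}\label{eq:var}
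\Xi=\frac1nA^{-1}\left[\int K(\omega)|\rho(\omega)|^2\Big(S(d\omega)+\tr\big(\Xi\,\Lambda(d\omega)\big)\Big)\right]A^{-T}
\end{equation}
for a real symmetric matrix $\Xi$, and set
\[
\Err_n(\lambda)=\|v-\bar v\|_\mu^2+\tr(\Sigma\,\Xi).
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:scale}--\ref{a:quad} hold, and also Assumption~\ref{a:gram} if $\eta=0$. For $n$ large enough and all $\lambda\in[0,1]$, Equations~\eqref{eq:fp} and~\eqref{eq:var} have unique solutions, and
\[
\sup_{\lambda\in[0,1]}\Big|\,\|v-\hat v_\lambda\|_\mu^2-\Err_n(\lambda)\Big|\longrightarrow0\quad\text{in probability}.
\]
For each $\lambda$ and each deterministic sequence of unit vectors $x$, $x^T(\hat\theta-\bar\theta)\to0$ in probability. If $\eta>0$, we also have $\E\big|\|v-\hat v_\lambda\|_\mu^2-\Err_n(\lambda)\big|\le C_\epsilon n^{-c/2+\epsilon}$ for all $\lambda$ and all $\epsilon>0$.
\end{thm}

The curve depends only on second moments. Setting $m=0$ and $\eta=0$ in~\eqref{eq:center} would give $\bar v=v_\lambda$. The term $m$ measures how much the fitted value at one time reacts to the data at nearby times, and it changes the trace that the algorithm effectively uses. This change is simplest when all but $o(n)$ feature directions are uncorrelated in time, as in model~(c). Define
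\[
\chi(\ell)=\int|j_\ell|^{-2}\frac{d\omega}{2\pi}=1+\frac{\gamma^2(1-\ell)^2}{1-\gamma^2\ell^2}.
\]

\begin{cor}\label{cor:eff}
Let Assumptions~\ref{a:scale}--\ref{a:gram} hold with $\eta=0$ and $\Sigma=I$. Suppose that $d/n\to\alpha\in(0,1)$ and $\sum_{k\ne0}\|\Gamma_k\|_1=o(n)$. Put
\[
\ell=\lambda+(1-\lambda)\alpha.
\]
Then, uniformly in $\lambda$, $\|\bar v-v_\ell\|_\mu\to0$ and
\begin{equation}\label{eq:curve}
\|v-\hat v_\lambda\|_\mu^2=D(\ell)+\frac{\alpha V(\ell)}{1-\alpha\chi(\ell)}+o_P(1).
\end{equation}
\end{cor}

Thus overfitting moves LSTD($\lambda$) towards Monte Carlo. With two samples per feature, LSTD(0) is centered on the classical limit of LSTD($1/2$).

Consider now model (c) with a fixed bounded reward on the fixed chain. The functions $D$ and $V$ are those of the fixed chain with its fixed features, so they do not depend on $n$. By Corollary~\ref{cor:eff}, the best $\lambda$ in hindsight approaches the set of minimizers $\lambda^*(\alpha)$ of the deterministic curve in~\eqref{eq:curve}.

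\begin{cor}\label{cor:best}
In this setting the following hold.
\begin{enumerate}[(i)]
\item Suppose that $D(\ell)>D(1)$ for $\ell<1$, that $D''(1)>0$, and that $V'(1)\neq0$. Then for $\alpha$ below some $\alpha_0>0$, $\lambda^*$ is unique and nondecreasing in $n/d=1/\alpha$, and
\[
\lambda^*(\alpha)=1-\frac{\max\{V'(1),0\}}{D''(1)}\,\alpha+O(\alpha^2).
\]
\item For every $\gamma>1/2$, there are a problem and ratios $\alpha_1<\alpha_2<\alpha_3$ such that all minimizers are above $2/3$ at $\alpha_1$ and $\alpha_3$, and below $1/3$ at $\alpha_2$.
\end{enumerate}
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{remark}\label{rem:iid}
The simulations of \citet{ts} use uniformly random rewards and features. An idealization has independent states and one fixed feature proportional to $1+s\xi$, where $s>0$ and $\xi$ is bounded, centered and of variance $1$. The reward is independent of $\xi$, with mean $(1-\gamma)M\ne0$ and variance $\sigma^2$. Then $v_\ell=\theta_\ell(1+s\xi)$, with
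\[
\theta_\ell=\frac{M}{1+s^2\frac{1-\gamma\ell}{1-\gamma}},\quad
D(\ell)=D(1)+(1+s^2)(\theta_\ell-\theta_1)^2,\quad
V(\ell)=s^2\theta_\ell^2\big(s^2+\chi(\ell)\big)+\frac{\sigma^2}{1-\gamma^2\ell^2}.
\]
Part (i) applies with $V'(1)>0$, in agreement with their observation.
\end{remark}

\begin{remark}
When the features are correlated in time, $\rho$ also weights the past, and even Monte Carlo regression is biased. Let the state and the features be $d=\alpha n<n$ independent Gaussian autoregressions with variance $1$ and coefficient $a\in(0,1)$. Let $r$ be the first coordinate, so that $v=r/(1-\gamma a)$ lies in the span. Here $K=P_aI$ with $P_a=(1-a^2)/|1-ae^{i\omega}|^2$, and Assumption~\ref{a:gram} holds because $P_a$ is bounded below. Let $b\in(0,a)$ solve
\[
a(1+\alpha)b^2-(1+a^2)b+a(1-\alpha)=0.
\]
For $\lambda=1$ and $\eta=0$, substitution shows that~\eqref{eq:fp} is solved by $m=\frac{\alpha a(1-b^2)}{b(1-a^2)}P_a$, with $\rho m=\alpha P_b$. Hence $\bar v=r/(1-\gamma b)$. For $a=0.9$, $\gamma=0.99$ and $n=10d$, this gives $\bar v\approx4.4\,r$, whereas $v\approx9.2\,r$. A bias of this kind was identified for ordinary least squares by \citet{ms}.
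\end{remark}

\begin{remark}
The bound of \citet{ts} is of order $d/\sqrt n$ and requires $n\gg d^2$. The leading terms of \citet{mou} and \citet{duan} measure fluctuations around the classical fixed point, which is no longer the center when $n$ is of order $d$. Exact risks are known for ridge regression with independent samples \citep{dw,hastie}, and with Gaussian samples whose covariance factorizes over time and features \citep{azp}. Theorem~\ref{thm:main} needs no such factorization. It also allows for a non-symmetric weighting and for noise that depends on future features, both of which are inherent to temporal differences.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

The proof has two parts. We first describe the residuals near a given time by means of an estimate computed without the data near that time. This adapts the leave-one-out method of \citet{elk} to a trajectory, using a truncation similar to that of \citet{ts}. We then insert this description into the equation defining $\hat\theta$. Until the last step, $\eta>0$ is fixed and constants may depend on it.

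\subsection{Removing a window from the trajectory}

Set $\delta=n^{-c}$, $\tau=\lceil(\log n)^{2+2/\kappa}\rceil$, $N=\lceil\log^2n\rceil$ and $w=(N+4)\tau$. We write $Y\prec a$ if $\|Y\|_{L^p}\le C_{p,\epsilon}n^\epsilon a$ for all $p$ and all $\epsilon>0$. These bounds are uniform in $\lambda$, in time indices, and in the test vectors, matrices and functions used below. They can be multiplied, and summed over polylogarithmically many terms. We call $Y$ \emph{negligible} if $Y\prec n^{-p}$ for all $p$.

We also write $Y_t=O_2(a)$ if $\frac1n\sum_t\E Y_t^2\prec a^2$. All our variables are $\prec n^C$. Hence $Y_t=O_2(a)$ and $Y'_t\prec\delta$ imply $Y_tY'_t=O_2(a\delta)$, as one sees by splitting on $|Y'_t|\le n^\epsilon\delta$.

Assumption~\ref{a:quad} with $B=I$ and $B=xx^T$ gives, for deterministic $x$,
\begin{equation}\label{eq:lin}
|\phi_t|\prec\sqrt n,\qquad x^T\phi_t\prec\delta\sqrt n\,|x|,\qquad\text{while}\quad\E(x^T\phi_t)^2\le|x|^2.
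\end{equation}
Consider the states in an interval, and the states at distance at least $\tau$ from it. Their joint law is within $3\beta_\tau$ of the product law in total variation, and $\beta_\tau$ is negligible. By the Cauchy--Schwarz inequality, treating the two groups as independent changes each moment below by a negligible amount. We call this \emph{decoupling}. The same argument gives $\|\Gamma_k\|\le Cn\beta_{|k|}^{1/2}$, so $\sum_{|k|>\tau}\|\Gamma_k\|$ is negligible. Note also that $\|\Gamma_k\|\le1$, $\|K(\omega)\|\prec1$ and $\tr K(\omega)\le Cn$.

\paragraph{The linear system.}
Let $F$ be the $n\times d$ matrix with rows $\phi_t^T$, and let $Z$ be the $n\times n$ shift, $(Zx)_t=x_{t+1}1_{t<n}$. The matrix $J=(I-\lambda\gamma Z)(I-\gamma Z)^{-1}$ is Toeplitz with symbol $j_\lambda$, and Equation~\eqref{eq:lstd} reads
\[
(n\eta I+F^TJ^{-1}F)\hat\theta=F^TJ^{-1}\hat y,\qquad\hat y=(I-\gamma Z)^{-1}(r(X_t))_{t\le n}.
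\]
For $U\subset\{1,\dots,n\}$, let $F_U$ consist of the rows of $F$ in $U$, and let $Q_U=(n\eta I+F_U^TJ_{UU}^{-1}F_U)^{-1}$. We write $Q$ when $U$ is the full set. By~\eqref{eq:j}, $\|J_{UU}^{-1}\|\le2$ and $\re J_{UU}^{-1}\succeq\frac12(1-\gamma)^2I$. Therefore
\begin{equation}\label{eq:coer}
\tfrac12(1-\gamma)^2|F_UQ_Ux|^2+n\eta|Q_Ux|^2\le x^TQ_Ux\qquad\text{for all }x,
\end{equation}
and likewise for $Q_U^T$. This gives
\begin{equation}\label{eq:Q}
\re Q_U\succeq0,\qquad\|Q_U\|\le C/n,\qquad\|Q_UF_U^T\|\le C/\sqrt n.
\end{equation}
By the block inversion formula, $J^{-1}$ and $J_{UU}^{-1}$ padded with zeros differ by a matrix of rank at most $n-|U|$. The same is then true of $Q$ and $Q_U$, so
\begin{equation}\label{eq:rank}
\|Q-Q_U\|_1\le C(n-|U|)/n.
\end{equation}

We study the solution $(u,\theta)\in\R^n\times\R^d$ of
\begin{equation}\label{eq:sys}
Ju+F\theta=\tilde y,\qquad n\eta\theta-F^Tu=nx,
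\end{equation}
in two cases.
\begin{itemize}
\item \emph{Case 1:} $\tilde y=0$ and $x$ is a deterministic unit vector. Then $\theta=nQx$.
\item \emph{Case 2:} $\tilde y_t=\sum_{0\le k<\tau}\gamma^kr(X_{t+k})$ and $x=0$. Then $\tilde y_t-y_t$ is negligible and $|\tilde y-\hat y|\prec1$. By~\eqref{eq:Q}, $|\theta-\hat\theta|\prec n^{-1/2}$.
\end{itemize}
In both cases $u^TJu+n\eta|\theta|^2=u^T\tilde y+nx^T\theta$. It follows that $|\theta|\prec1$, $|u|\prec\sqrt n$ and $u_t=O_2(1)$. We set $u_t=0$ outside $\{1,\dots,n\}$.

Given $t\in\{1,\dots,n\}$, let $W=[t-w,t+w]\cap\{1,\dots,n\}$ and let $U$ be its complement. Define
\[
\theta^{(t)}=Q_U(F_U^TJ_{UU}^{-1}\tilde y_U+nx),\qquad G=Q_UF_U^TJ_{UU}^{-1}J_{UW}.
\]
Then $|\theta^{(t)}|\prec1$, $\|G\|\le C/\sqrt n$ and $|u_W|=O_2(1)$. The variables $Q_U$, $G$ and $\theta^{(t)}$ decouple from the states $X_s$ with $|s-t|\le(N+2)\tau$. Eliminating $u_U$ from~\eqref{eq:sys} gives the exact identity
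\begin{equation}\label{eq:cav}
\theta-\theta^{(t)}=(Q_UF_W^T-G)\,u_W.
\end{equation}

\begin{lemma}\label{l:react}
Let $B$ be deterministic with $\|B\|\le1$, and let $m_k^B=\E\tr(BQ\Gamma_{-k})$. For $s\in\{1,\dots,n\}$ with $|s-t|\le(N+1)\tau$,
\[
\Big|\phi_s^TB(\theta-\theta^{(t)})-\sum_{|k|\le\tau}m_k^Bu_{s+k}\Big|\le\zeta\,|u_W|\qquad\text{for some }\zeta\prec\delta.
\]
\end{lemma}

\begin{proof}
We first show that the bounded variable $f=\tr(BQ\Gamma_{-k})$ satisfies $f-\E f\prec n^{-1/2}$. Let $f_i$ be the same quantity with the rows in $[i,i+\tau]$ removed. By~\eqref{eq:rank}, $|f-f_i|\le C\tau/n$. Integrating the states after time $i+\tau$ in $f_i$ against their marginal law gives a function of $X_1,\dots,X_{i-1}$. Both $\E[f_i\mid X_1,\dots,X_i]$ and $\E[f_i\mid X_1,\dots,X_{i-1}]$ are within $C\beta_\tau$ of this function in $L^1$. As they are bounded, their difference is negligible. The martingale increments of $f$ are thus $\prec1/n$, and Burkholder's inequality proves the claim.

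We now examine the coefficient of each $u_{s+k}$, $s+k\in W$, given by~\eqref{eq:cav}. If $|k|\le\tau$, the pair $(\phi_s,\phi_{s+k})$ decouples from $Q_U$. Assumption~\ref{a:quad} and~\eqref{eq:Q} then give
\[
\phi_s^TBQ_U\phi_{s+k}-\tr\big(BQ_U(\Gamma_{-k}+\bar\phi\bar\phi^T)\big)\prec\delta^2.
\]
The term in $\bar\phi$ is $O(1/n)$. By~\eqref{eq:rank} and the claim, the remaining trace differs from $m_k^B$ by $\prec n^{-1/2}$.

If $|k|>\tau$, then $\phi_s$ decouples from $BQ_U\phi_{s+k}$, whose norm is $\prec n^{-1/2}$. By~\eqref{eq:lin}, their inner product is $\prec\delta$. The same applies to each column of $BG$. Since $|W|\le2w+1$, the lemma follows.
\end{proof}

For $B=I$, the sequence $m_k^I$ has symbol $m'(\omega)=\E\tr(QK(\omega))$. By~\eqref{eq:Q}, $m'\in\M$ and $\|m'\|_\infty\le C$. Call $t$ \emph{regular} if $w<t\le n-w$.

\begin{lemma}\label{l:local}
For all $t$, $u_t\prec\delta\sqrt n$ and $|\theta-\theta^{(t)}|\prec\delta$. Moreover, there is a deterministic filter $q$, supported in $[-N\tau,N\tau]$, such that $\|q-1/(j_\lambda+m')\|_\infty$ is negligible and, for regular $t$ and $|k|\le\tau$,
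\begin{equation}\label{eq:local}
u_{t+k}=\big(q*(\tilde y-\phi^T\theta^{(t)})\big)_{t+k}+O_2(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $T(\omega)$ be $j_\lambda+m'$ truncated to the lags $|k|\le\tau$, and let $T$ be its $n\times n$ Toeplitz matrix. The truncation error is negligible. Row $s$ of~\eqref{eq:sys} and Lemma~\ref{l:react} give, for $|s-t|\le(N+1)\tau$,
\begin{equation}\label{eq:row}
\big|(Tu)_s-(\tilde y_s-\phi_s^T\theta^{(t)})\big|\le\zeta|u_W|+\text{negligible}.
\end{equation}
For large $n$, $\re T\succeq\frac13I$ and $\|T\|\le C$. With $a=1/(3C^2)$ we get $\|I-aT\|^2\le1-1/(9C^2)$, and the same bound holds for the symbol. Let
\[
P=a\sum_{i<N}(I-aT)^i,\qquad q(\omega)=a\sum_{i<N}(1-aT(\omega))^i.
\]
Then $\|I-PT\|$ and $\|1-qT(\cdot)\|_\infty$ are negligible. The matrix $P$ has bounded norm and bandwidth at most $N\tau$.

Apply row $t$ of $P$ to~\eqref{eq:row}. By decoupling and~\eqref{eq:lin}, $\phi_s^T\theta^{(t)}\prec\delta\sqrt n$. Since also $\zeta|u_W|\prec\delta\sqrt n$, we obtain $u_t\prec\delta\sqrt n$ for every $t$. Equation~\eqref{eq:cav} then gives $|\theta-\theta^{(t)}|\prec\delta$. If $t$ is regular, row $t+k$ of $P$ is the filter $q$, and applying this row to~\eqref{eq:row} proves~\eqref{eq:local}.
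\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need the limit equations to be stable. For $m\in\M$, define $\rho$ and $A=A_\eta(m)$ by the first two equations in~\eqref{eq:fp}, and let $\Psi_\eta(m)$ be the right-hand side of the third. Write~\eqref{eq:var} as $\Xi=\Xi_0+\T(\Xi)$, where $\Xi_0$ is the term containing $S$. Let $\M_H=\{m\in\M:\|m\|_\infty\le H\}$. The next lemma is proved in Appendix~\ref{app:stab}. Its constants do not depend on $\eta\in[0,1]$.

\begin{lemma}\label{l:stab}
\begin{enumerate}[(i)]
\item If $m,m'\in\M_H$ and $m=\Psi_\eta(m)$, then $\|m-m'\|_\infty\le C_H\|m'-\Psi_\eta(m')\|_\infty$. In particular, \eqref{eq:fp} has at most one solution.
\item For $\eta>0$ there is a solution, and it lies in $\M_{C/\eta}$.
\item At a solution in $\M_H$, the map $\mathrm{Id}-\T$ is invertible on symmetric matrices. Its inverse preserves positivity and has norm at most $C_H$ for $\|\cdot\|_1$.
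\item For each $H$ there is $\eta_H>0$ with the following property. If the solution at some $\eta\in(0,\eta_H]$ lies in $\M_H$, then there is a solution at $0$ in $\M_{H+1}$. The values of $\bar\theta$ and of $\Err_n$ at $0$ and at $\eta$ differ by at most $C_H\eta$.
\end{enumerate}
\end{lemma}

Let $g:\R^d\to[0,1]$ be any deterministic $1$-Lipschitz function. Carrying the weight $g(\theta)$ through the computation will give the concentration of the error along with its mean. We write $a\approx b$ if $|a-b|\prec\delta$.

\paragraph{Controlling the mean.}
Let $b$ be a deterministic unit vector. The second equation in~\eqref{eq:sys} gives
\[
\E[g(\theta)\,b^T(\eta\theta-x)]=\frac1n\sum_t\E[g(\theta)\,b^T\phi_t\,u_t].
\]
By Lemma~\ref{l:local}, the $2w$ irregular times contribute $\prec\delta$. For regular $t$ we replace $g(\theta)$ by $g(\theta^{(t)})$, and $u_t$ by the main term of~\eqref{eq:local}. Since $b^T\phi_t$ and $u_t$ are $O_2(1)$, this costs $\prec\delta$. We then decouple $\theta^{(t)}$, integrate the states near $t$, and replace $\theta^{(t)}$ by $\theta$. As $b$ is arbitrary,
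\begin{equation}\label{eq:mean}
\E\Big[g(\theta)\Big(A_\eta(m')\,\theta-\E[\phi_0(q*\tilde y)_0]-x\Big)\Big]\approx0.
\end{equation}
In Case 1 with $g=1$, this says that $\|n\E Q-A_\eta(m')^{-1}\|\prec\delta$. Since $\tr K\le Cn$, we get $\|m'-\Psi_\eta(m')\|_\infty\prec\delta$. Parts (i) and (ii) of Lemma~\ref{l:stab} now yield
\begin{equation}\label{eq:first}
\|m'-m\|_\infty+\|q-\rho\|_\infty+\|n\E Q-A^{-1}\|\prec\delta,
\end{equation}
where $(m,\rho,A)$ solves~\eqref{eq:fp}.

From now on we work in Case 2 and put $\Delta=\theta-\bar\theta$. A filter multiplies the $L^2$ norm of a stationary sequence by at most the supremum of its symbol. We may therefore replace $q$ by $\rho$ and $\tilde y$ by $y$ in~\eqref{eq:mean}, which becomes
\begin{equation}\label{eq:centered}
\E[g(\theta)\Delta]\approx0.
\end{equation}

\paragraph{Controlling the covariance.}
Let $\|B\|\le1$. We test the same equation against the random vector $B\Delta$:
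\begin{equation}\label{eq:test}
\E[g(\theta)\,\eta(B\Delta)^T\theta]=\frac1n\sum_t\E[g(\theta)\,\phi_t^TB\Delta\,u_t].
\end{equation}
Irregular times contribute $\prec n^{-1}\cdot\sqrt n\cdot\delta\sqrt n=\delta$. For regular times, Lemma~\ref{l:react} gives
\[
\phi_t^TB\Delta=\phi_t^TB(\theta^{(t)}-\bar\theta)+\sum_{|k|\le\tau}m_k^Bu_{t+k}+O_2(\delta).
\]
Both main terms are $O_2(1)$, the first by decoupling and~\eqref{eq:lin}. We can thus make the same replacements as before. The first term contributes, up to $\prec\delta$,
\[
\E\Big[g(\theta)(B\Delta)^T\big(\E[\phi_0(\rho*y)_0]-(A-\eta I)\theta\big)\Big]=\E\big[g(\theta)(B\Delta)^T(\eta\theta-A\Delta)\big].
\]
The second contributes $\sum_{|k|\le\tau}m_k^B\,\E[g(\theta)c_k(\theta)]$, where for deterministic $\vartheta\in\R^d$
\[
c_k(\vartheta)=\E\big[(\rho*(y-\phi^T\vartheta))_0\,(\rho*(y-\phi^T\vartheta))_k\big].
\]
Let $Y=\E[g(\theta)\Delta\Delta^T]$ and $\bar g=\E g(\theta)$. Equation~\eqref{eq:test} has become
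\[
\tr(B^TAY)\approx\sum_{|k|\le\tau}m_k^B\,\E[g(\theta)c_k(\theta)].
\]

The function $c_k$ is quadratic, with coefficients bounded in norm. Expand it around $\bar\theta$. The linear term is removed by~\eqref{eq:centered}, so
\[
\E[g(\theta)c_k(\theta)]\approx\int e^{ik\omega}|\rho|^2\big(\bar g\,dS+\tr(Yd\Lambda)\big).
\]
By~\eqref{eq:first}, $m_k^B\approx\frac1n\tr(BA^{-1}\Gamma_{-k})$. After this substitution the sum extends to all $k$ with a negligible error. Since $\sum_k\Gamma_{-k}e^{ik\omega}=K(\omega)$, we find
\[
\tr(B^TAY)\approx\frac1n\tr(BA^{-1}\Omega)=\frac1n\tr(B^T\Omega A^{-T}),\qquad\Omega=\int K|\rho|^2\big(\bar g\,dS+\tr(Yd\Lambda)\big),
\]
where we used that $\Omega$ is real symmetric. Taking the supremum over $B$ gives $\|Y-\bar g\,\Xi_0-\T(Y)\|_1\prec\delta$. By Lemma~\ref{l:stab}(iii),
\begin{equation}\label{eq:second}
\|Y-\bar g\,\Xi\|_1\prec\delta.
\end{equation}
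Since $\|\Xi\|_1\le C$ and $\|K\|\prec1$, Equation~\eqref{eq:var} shows that $\|\Xi\|\prec1/n$. With $g=1$ we deduce that $\E(b^T\Delta)^2\prec\delta$ for every unit vector $b$. This is the second claim of the theorem for $\eta>0$.

\paragraph{Controlling the error.}
Let $R(\theta)=\|v-\phi^T\theta\|_\mu^2$. Expanding $R$ around $\bar\theta$ and using~\eqref{eq:centered} and~\eqref{eq:second} gives $\E[g(\theta)(R(\theta)-\Err_n)]\approx0$. The function $f=\sqrt R-\sqrt{\Err_n}$ is $1$-Lipschitz. Choosing $g=\min(1,f_+)$ and then $g=\min(1,f_-)$, we obtain
\[
\E\big[\min(1,|f(\theta)|)\,|R(\theta)-\Err_n|\big]\prec\delta.
\]
On the event $|f(\theta)|\le\sqrt\delta$ we have $|R(\theta)-\Err_n|\le C\sqrt\delta$. The last display controls the complement. Hence $\E|R(\theta)-\Err_n|\prec\sqrt\delta$. Since $|\theta-\hat\theta|\prec n^{-1/2}$, this is the announced rate.

\paragraph{Conclusion of the proof.}
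It remains to treat $\eta=0$ and the supremum over $\lambda$. On the event of Assumption~\ref{a:gram}, \eqref{eq:coer} gives $\|Q\|\le C/n$ and $\|QF^T\|\le C/\sqrt n$, now with $C$ independent of $\eta\in[0,1]$. On this event $|\tr(QK(\omega))|\le C$. Indicating the regularization by a subscript, we also have
\[
|\hat\theta_0-\hat\theta_\eta|=|n\eta Q_\eta\hat\theta_0|\le C\eta|\hat\theta_0|,\qquad|\hat\theta_0|\le C|\hat y|/\sqrt n=O_P(1).
\]
For fixed $\eta>0$, $\tr(QK(\omega))-m(\omega)\prec\delta$, by the proof of Lemma~\ref{l:react} and~\eqref{eq:first}. So there is an $H$, independent of $\eta$, such that the solution at $\eta$ lies in $\M_H$ once $n\ge n(\eta)$. Lemma~\ref{l:stab}(iv) provides the solution at $0$. Letting $n\to\infty$ and then $\eta\to0$ proves both convergence claims for $\eta=0$ at each $\lambda$, with probability bounds that are uniform in $\lambda$.

Finally, let $\hat u=J^{-1}(\hat y-F\hat\theta)$. Then $\hat u^TJ\hat u\le\hat u^T\hat y$, so $|\hat u|\le2|\hat y|$, and
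\[
|\partial_\lambda\hat\theta|=|QF^TJ^{-1}(\partial_\lambda J)\hat u|\le C|\hat y|/\sqrt n.
\]
For $\eta=0$ this holds on the event of Assumption~\ref{a:gram}. The error is thus Lipschitz in $\lambda$ with an $O_P(1)$ constant. With the pointwise result, this forces $|\Err_n(\lambda)-\Err_n(\lambda')|\le C|\lambda-\lambda'|+o(1)$. A finite grid in $\lambda$ then gives the uniform convergence. \qed

\section{Conclusion and Future Work}\label{s:concl}

We have computed the error of LSTD($\lambda$) when the numbers of features and samples are proportional. In this regime, sampling changes the fixed point as well as adding noise around it, and the best $\lambda$ is determined by both effects. The trace enters the analysis only through~\eqref{eq:j} and the geometric decay of its coefficients, so the same method applies to other mixtures of multi-step returns.

Our assumptions leave several cases open. Assumption~\ref{a:quad} excludes lookup tables. We do not treat state spaces of size comparable to $d$, such as those actually simulated by \citet{ts}, where we expect visit counts to enter the equations. We have also kept $\gamma$ fixed and the data on-policy. Off-policy, importance weights can destroy the positivity in~\eqref{eq:j}, on which both parts of the proof rely.

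\appendix

\section{Proof of Lemma~\ref{l:stab}}\label{app:stab}

The measure $\Lambda$ is positive semidefinite with total mass $\Sigma$, so $\|\int f\,d\Lambda\|\le\|f\|_\infty$. For $m\in\M_H$, put $h=\re(j_\lambda+m)$. Then
\[
\tfrac12\le h\le C_H,\qquad\re\rho=h|\rho|^2\ge1/C_H,\qquad\re m\le\kappa_Hh,\quad\text{where }\kappa_H=\frac H{H+1/2}<1.
\]
The matrix $A$ is real and $\re A=\eta I+\int\re\rho\,d\Lambda\succeq(\nu/C_H)I$. In particular $\|A\|\le3$ and $\|A^{-1}\|\le C_H$. We will use the identities
\begin{equation}\label{eq:ward}
\re\Psi_\eta(m)=\tfrac1n\tr\big(KA^{-1}(\re A)A^{-T}\big)=\tfrac1n\tr\big(KA^{-T}(\re A)A^{-1}\big).
\end{equation}

(i) We follow a standard argument for deterministic equivalents \citep[see e.g.][]{hln}. Primes denote the quantities attached to $m'$. Let $\varepsilon=\|m'-\Psi_\eta(m')\|_\infty$, which we may assume is at most $1/2$, and let $s=\sup|m'-m|/\sqrt{hh'}$. Since $A-A'=\int\rho\rho'(m'-m)\,d\Lambda$,
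\[
(\Psi_\eta(m')-m)(\omega)=\frac1n\int\big(\rho\rho'(m'-m)\big)(\omega')\,\tr\big(K(\omega)A'^{-1}\Lambda(d\omega')A^{-1}\big).
\]
We have $|\rho\rho'(m'-m)|\le s\sqrt{\re\rho\,\re\rho'}$. The Cauchy--Schwarz inequality, applied to the trace and to the integral, and then~\eqref{eq:ward} give
\[
|\Psi_\eta(m')-m|\le s\sqrt{\re\Psi_\eta(m')\,\re m}\le s\sqrt{\kappa_Hhh'}.
\]
The last step uses $\re\Psi_\eta(m')\le\re m'+\frac12\le h'$. Hence $s\le2\varepsilon+\sqrt{\kappa_H}\,s$, which proves (i).

(ii) The map $A\mapsto A_\eta\big(\frac1n\tr(A^{-1}K)\big)$ is continuous and preserves the compact convex set of real matrices with $\re A\succeq\eta I$ and $\|A\|\le3$. Brouwer's theorem gives a solution, and $|m|\le\tr K/(n\eta)\le C/\eta$.

(iii) The map $\T$ preserves positivity. For $Y\succeq0$, \eqref{eq:ward} gives
\[
\tr\big((\re A)\T(Y)\big)=\int\re m\,|\rho|^2\tr(Yd\Lambda)\le\kappa_H\int\re\rho\,\tr(Yd\Lambda)\le\kappa_H\tr\big((\re A)Y\big).
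\]
Splitting a symmetric $Y$ into positive and negative parts, we get $\|\T^i(Y)\|_1\le C_H\kappa_H^i\|Y\|_1$. The series $\sum_i\T^i$ is the required inverse.

(iv) On $\M_H$ we have $\|\Psi_{\eta'}(m)-\Psi_{\eta''}(m)\|_\infty\le C_H|\eta'-\eta''|$. By (i), the solutions satisfy
\[
\|m_{\eta'}-m_{\eta''}\|_\infty\le C_H|\eta'-\eta''|\qquad\text{whenever both lie in }\M_H.
\]
With (ii), this shows that $\eta'\mapsto m_{\eta'}$ is continuous on $(0,1]$. Choose $\eta_H$ so that $C_{H+1}\eta_H\le1/2$. As $\eta'$ decreases from $\eta$, the norm $\|m_{\eta'}\|_\infty$ cannot reach $H+1$, because the display would then bound it by $H+1/2$. The family is therefore Cauchy as $\eta'\to0$, and its limit solves~\eqref{eq:fp} at $0$. The quantities $\rho$, $A^{-1}$, $\bar\theta$, $S$ (in total variation), $\Xi_0$ and $\T$ (for $\|\cdot\|_1$) are bounded and Lipschitz in $(\eta,m)\in[0,1]\times\M_{H+1}$. Together with (iii), this proves the last claim. \qed

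\section{Proofs of Corollaries~\ref{cor:eff} and~\ref{cor:best}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
The proof of the theorem shows that $m$, $\|A^{-1}\|$ and $\|\Xi\|_1$ are bounded. Hence $\rho_0=\int\rho\,\frac{d\omega}{2\pi}$ is bounded below. By hypothesis $\sup_\omega\|K(\omega)-I\|_1=o(n)$. It follows that $\|A-\rho_0I\|_1=o(n)$, and so $m=\alpha/\rho_0+o(1)$ uniformly.

As a function of $e^{i\omega}$, $j_\lambda$ extends analytically to the unit disc, with positive real part and value $1$ at the origin. The mean value property gives $\rho_0=1/(1+\alpha/\rho_0)+o(1)$, that is, $\rho_0=1-\alpha+o(1)$. From~\eqref{eq:j},
\[
j_\lambda+\frac\alpha{1-\alpha}=\frac{j_\ell}{1-\alpha},\qquad\text{so}\qquad\rho=\frac{1-\alpha}{j_\ell}+o(1).
\]
The factor $1-\alpha$ cancels in~\eqref{eq:center}, which gives $\|\bar v-v_\ell\|_\mu\to0$.

Let $\varsigma=\int|\rho|^2(dS+\tr(\Xi\,d\Lambda))$. Equation~\eqref{eq:var} gives $\|\Xi-\varsigma I/(n\rho_0^2)\|_1=o(1)$. Consequently
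\[
\tr\Xi=\alpha\varsigma/\rho_0^2+o(1),\qquad\varsigma=\rho_0^2\big(V(\ell)+\chi(\ell)\tr\Xi\big)+o(1).
\]
We can solve for $\tr\Xi$, because
\[
1-\alpha\chi(\ell)=(1-\alpha)\,\frac{1-\gamma^2(\alpha+(1-\alpha)\lambda^2)}{1-\gamma^2\ell^2}\ge(1-\alpha)(1-\gamma^2).
\]
This yields~\eqref{eq:curve}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
(i) We minimize $D(\ell)+\alpha V(\ell)/(1-\alpha\chi(\ell))$ over $\ell\in[\alpha,1]$. The functions $D$ and $V$ are analytic near $[0,1]$, and $D'(1)=0$ since $D(\ell)=D(1)+\|v_\ell-v_1\|_\mu^2$. As $\alpha\to0$, all minimizers approach $1$, and near $1$ the objective is strictly convex. By the implicit function theorem, its critical point there is a smooth function
\[
\ell(\alpha)=1-\alpha V'(1)/D''(1)+O(\alpha^2).
\]
If $V'(1)<0$, then $\lambda^*=1$. If $V'(1)>0$, then $1-\lambda^*=(1-\ell(\alpha))/(1-\alpha)$, which has a positive derivative near $\alpha=0$.

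(ii) Take the chain on $\mathbb Z/6\mathbb Z$ that moves from $x$ to $x+1$, except that it restarts uniformly with probability $p$. Give it the reward $\cos(\pi x/3)$ and no feature. Form its product with the problem of Remark~\ref{rem:iid}, whose reward we multiply by $p$, and add the two rewards. The first reward is centered and independent of the second problem, so both $D$ and $V$ add over the two factors.

Fix $\alpha$. As $p\to0$, the curve converges uniformly in $\lambda$, up to an additive constant, to
\[
\frac{\alpha}{2(1-\gamma\ell+\gamma^2\ell^2)(1-\alpha\chi(\ell))}.
\]
At $\alpha_3=1/(2\gamma)$ we have $\gamma\ell\ge1/2$. Both factors of the denominator then increase with $\ell$, so the unique minimizer is $\lambda=1$. As $\alpha\to0$, the minimizers tend to $0$, because $1-\gamma\ell+\gamma^2\ell^2<1$ for $\ell\in(0,1]$. Fix $\alpha_2<\alpha_3$ at which they are below $1/4$. Then fix $p>0$ so small that the minimizers of the true curve are below $1/3$ at $\alpha_2$ and above $2/3$ at $\alpha_3$. For this $p$, the function $D$ has its unique minimum at $1$. All minimizers therefore exceed $2/3$ at some $\alpha_1<\alpha_2$.
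\end{proof}

\end{document}
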